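# Bounding Every Agent's Delay in Multi-Agent Path Finding with Private Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Multi-Agent Path Finding (MAPF) plan that contains collisions and must be repaired using delays alone. Kottinger et al. showed that finding the cheapest repair is APX-hard. We ask how long any single agent may have to wait. Suppose that no start or goal lies on another agent's path, that paths have at most $\ell$ steps, that each shared vertex is visited at most $\mu$ times, and that no path has more than $h$ consecutive shared vertices. We give a randomized polynomial-time repair that delays *each* of the $n$ agents by $\tilde O(h\mu+\sqrt{h\mu\ell})$ steps, where $\tilde O$ hides powers of $\log(n\ell)$. In the worst case this is optimal up to those factors. It follows that $n$ packets on fixed paths with congestion $C$ and dilation $D$ can be routed in $D+\tilde O(C+\sqrt{CD})$ steps, with the second term again optimal up to powers of $\log(nD)$.

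## 1 Introduction

When a MAPF plan becomes colliding, one remedy is to keep its paths and let some agents wait. Kottinger et al. (2023) formalized this as *Avoiding Collisions by Introducing Delays* (ACID), where the objective is the total number of added delays. They showed that a solvable instance needs at most $(n-1)\|P\|$ delays, where $\|P\|$ is the sum of the path lengths.

A total says little to the owner of one agent, since a cheap repair may place most of its delays on that agent. In this work we ask what can be promised to all agents at once. The following examples specialize the block construction in their hardness proof.

**Example 1 (One tournament).** Let $n$ be even. The agents pass through $n-1$ stages, paired as in a round-robin tournament. Each pair crosses at a vertex of its own, and between stages every agent has a vertex to itself. If agents may wait only at their starts, their delays must be distinct, so some agent waits $n-1$ steps. Our algorithm, which also waits along the way, needs only $\tilde O(\sqrt n)$ steps per agent.

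**Example 2 (Repeated tournaments).** Repeat the tournament $n-1$ times on fresh vertices. The paths now have $2(n-1)^2$ steps, and some agent must wait $n-1$ steps wherever the delays are placed (Lemma 1).

Both examples point to the square root of the path length. We prove that this is the general answer for plans with private endpoints, in terms of the parameters $h,\mu,\ell$ above:

- Every such plan has a repair that delays each agent by $O(\sqrt{h\mu\ell}\log^2(n\ell)+h\mu\log^4(n\ell))$ steps. The paths may follow one another, meet head-on, and meet many times.
- For all $\mu\ge2$ and $1\le h<\ell$, some such plan requires $\Omega(h\mu+\sqrt{h\mu\ell})$ delays per agent, even on average.

The difficulty in the upper bound is feedback. Random delays make each collision unlikely, but resolving one collision can steer an agent into the next. We resolve collisions by a rule that permutes the states of an auxiliary process. An operator-norm estimate, which is unaffected by permutations, then gives an exponential tail bound for every agent.

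**Related Work:** Abrahamsen et al. (2023) show that coordination along given paths is NP-hard even when each vertex lies on at most three paths. Private endpoints remove this feasibility question. Feng et al. (2024) optimize passing orders after a delay. Fioravantes et al. (2025) bound the increase in makespan by the number of malfunctions in an initially valid plan. Our bound needs no valid plan to start from.

The closest general bounds come from packet routing. Greedy delays at the starts, as in direct routing (Busch et al. 2006), give $O(\mu\ell)$ per agent. Store-and-forward routing corresponds to $h=1$, and there Leighton, Maggs, and Rao (1994) obtain makespan $O(C+D)$. The constant has been improved several times (see Harris and Srinivasan 2019), but these bounds allow a delay proportional to $D$. Makespan $(1+o(1))C$ is possible when $C$ is much larger than $D$ (Scheideler 1998). We know of no earlier bound with a square-root second term for arbitrary paths when $C\ll D$. Rothvoß (2012) shows that $1.00001(C+D)$ steps can be necessary, a constant that we also improve.

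Several ingredients are borrowed. Last-come-first-served networks have explicit stationary laws (Kelly 1979), which have been used to bound *mean* packet delays (El Gamal et al. 2006; Jagabathula and Shah 2008; Shah and Xie 2017). Our states are heaps of pieces (Cartier and Foata 1969; Viennot 1986), counted by trees as in Penrose (1967). Random delays at many scales appear in Leighton, Maggs, and Rao (1994) and Rothvoß (2012). Bounding exponential moments through a Dirichlet form is the Feynman–Kac method for particle systems (Kipnis and Landim 1999). We prove the versions we need.

## 2 Problem Statement

A *plan* $P$ assigns each agent $i\in\{1,\dots,n\}$ a path $\pi_i(0),\dots,\pi_i(\ell_i)$ in a directed graph with self-loops. Vertices may repeat, and agents remain at their goals. Two agents *collide* if they occupy one vertex simultaneously or swap vertices in one step. A *repair* of $P$ is a non-colliding plan obtained by repeating vertices. The *delay* of an agent is the number of repetitions added to its path. Its *lag* at index $j$ is its arrival time at that index minus $j$.

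A vertex is *shared* if it lies on the paths of two or more agents, and *private* otherwise. We use the same words for indices. We call $P$ an *$(h,\mu,\ell)$-plan* if:

1. every start and every goal is private;
2. $\ell_i\le\ell$ for every $i$;
3. for every shared vertex $v$, at most $\mu$ pairs $(i,j)$ satisfy $\pi_i(j)=v$;
4. no path has more than $h$ consecutive shared indices.

We assume $\mu\ge2$ and $1\le h<\ell$. Every plan with private endpoints and at least one shared vertex is such a plan, with $\mu\le n\ell$.

**Problem 1 (Worst-case delay).** Find the least $B$ such that every $(h,\mu,\ell)$-plan with $n$ agents has a repair in which every agent has delay at most $B$.

Such a repair solves ACID with budget $nB$ and increases the length of the plan by at most $B$.

## 3 Plans That Force Long Delays

We begin with the effect of repeating a block.

**Lemma 1.** Let $I_0,\dots,I_{n-2}$ be intervals of indices, common to all $n$ agents, with $\max I_{t-1}\le\min I_t$. Suppose that in some repair, for every $t$ and every two agents, their lags differ by at least $\sigma$ at some index of $I_t$. Then the largest delay is at least $\sigma(n-1)$, and the average delay is at least $\sigma(n-1)/2$.

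*Proof.* The *level* of an agent is $\lfloor\mathrm{lag}/\sigma\rfloor$, which never decreases. Let $\chi(a)$ be the first $t$ such that agent $a$ has level at most $t$ at the end of $I_t$. If there is no such $t$, put $\chi(a)=n-1$. In both cases the delay of $a$ is at least $\sigma\chi(a)$.

If $\chi(a)=t\le n-2$, then $a$ has level exactly $t$ throughout $I_t$. No two agents can do this. Hence each of $0,\dots,n-2$ is a value of $\chi$ at most once, and both bounds follow. ∎

**Theorem 1.** For all $\mu\ge2$ and $1\le h<\ell$, there is an $(h,\mu,\ell)$-plan with $O(\mu+\ell)$ agents in which every repair has average delay $\Omega(h\mu+\sqrt{h\mu\ell})$.

*Proof.* We first build a *bottleneck* for $2u$ agents, entered from and left to private vertices.

- If $\mu\ge4$, let $u=\lfloor\mu/4\rfloor$ and $g=\lceil h/2\rceil$. Each agent walks to the end of a dead-end aisle of $g$ vertices and back. Put $\sigma=2g-1$.
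- If $\mu\le3$, let $u=1$. Two agents traverse a corridor of $h$ vertices in opposite directions. Put $\sigma=h$.

In both cases $u\ge\mu/7$ and $h/2\le\sigma\le h$. Two agents inside a bottleneck cannot change their order without colliding, and neither can leave without that order changing. So they are never inside together, and their entry times differ by at least $\sigma$.

Let $q=\lfloor\sqrt{\ell/(8hu)}\rfloor$. If $q=0$, use a single bottleneck. The average delay is at least $\sigma(2u-1)/2=\Omega(h\mu)$, which suffices because $\ell=O(h\mu)$.

Otherwise take $n=2qu$ agents in $2q$ teams of size $u$. A *block* is a round-robin tournament of the teams, with $2q-1$ stages. In each stage, every two paired teams pass through a fresh bottleneck, taking $\sigma+1\le2h$ steps. Concatenate $n-1$ blocks. The paths have at most $8hq^2u\le\ell$ steps.

In every block, every two agents enter a common bottleneck at the same index. By Lemma 1, the average delay is at least $\sigma(n-1)/2\ge hqu/4$. This is $\Omega(h\mu)$ and also $\Omega(\sqrt{h\mu\ell})$. ∎

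**Remark 1.** These paths visit each vertex at most twice. They are simple when $h\le2$ or $\mu\le3$.

## 4 A Repair with a Guarantee for Every Agent

**Theorem 2.** Every $(h,\mu,\ell)$-plan with $n$ agents has a repair in which each agent has delay
$$O\big(\sqrt{h\mu\ell}\,\log^2(n\ell)+h\mu\log^4(n\ell)\big).$$
The repair adds delays only at private vertices, and visits of different agents to one vertex are at least two steps apart. It can be found in expected polynomial time.

The two-step separation excludes both kinds of collision. It also makes the repair 1-robust in the sense of Atzmon et al. (2020).

The algorithm simulates many virtual *copies* of each agent, and each real agent then follows one of its copies. We may assume $\mu\le n\ell$. For a large absolute integer $c$, set
$$H=h+1,\qquad \Delta=96H\mu,\qquad L=\ell+ck^4\Delta,\qquad R=\sqrt{\Delta L}.$$
Here $k=\Theta(\log(n\ell))$ is an integer chosen so that $k\ge c\ln(nL)$. Our target delay is $O(k^2R)$, and we note that
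$$\Delta/R=R/L\le 1/(k^2\sqrt c).\tag{1}$$

Let $w_j=4H2^j$, and let $J$ be least with $w_J\ge R$. Put
$$w=w_J,\qquad \lambda=1/w,\qquad \delta=kR/L,\qquad N=10L,\qquad T=\lceil 3L/H\rceil.$$
Then $w<2R$, $J+1\le k$ and $\delta\le1/4$. Constants hidden in this section do not depend on $c$, except when we substitute the values of $k$ and $L$ at the end.

### 4.1 Interference Graph

Each agent has its own cycle of $N$ *positions*, written as integers modulo $N$. Position $j$ corresponds to index $j$ of its path.

Positions $x$ of agent $i$ and $x'$ of agent $i'\ne i$ *clash* if there are indices $j\in[x,x+2H)$ and $j'\in[x',x'+2H)$ with
$$\pi_i(j)=\pi_{i'}(j'),\qquad (j-x)-(j'-x')\equiv -1,\,0\text{ or }1\pmod H.$$
Given $x$, there are at most $2H$ choices of $j$, then $\mu$ choices of $(i',j')$, then six choices of $x'$. So $x$ clashes with at most $12H\mu$ positions.

The *Interference Graph* $\Gamma$ has the $nN$ positions as vertices. For every ordered clashing pair $(x,x')$, it contains all edges between $\{x-H,x\}$ and $\{x'+H,x'+2H\}$. Its degree is at most $8\cdot12H\mu=\Delta$. The positions in $[-3H-kw,-3H)$ are isolated, and we call them the agent's *runway*.

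### 4.2 The Last-In-First-Out Process

A *state* consists of copies labelled $1,\dots,m$, a position for each, and an acyclic orientation of the pairs of copies at adjacent positions. The orientation specifies which copy of each pair is *above* the other. Several copies may have the same position. A copy is *free* if no copy is above it. The *tower* of a copy consists of itself and all copies reachable from it by going upward.

A *round* updates the copies in order of their labels. To update copy $b$, draw an independent integer $\xi$ as follows. For each $0\le j\le J$, with probability $\delta2^{-j}$ it is uniform in $[w_j,2w_j)$. Otherwise $\xi=0$.

- If $b$ is not free, it is *blocked* and nothing changes.
- If $b$ is free, it moves from its position $y$ to $y+H-\xi$ and is placed above all adjacent copies.

A move with $\xi=0$ is a *step*. Any other move is a *jump*, which goes backward by at least $3H$.

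We run $T$ rounds, starting from a random state. Each state with $m$ copies has probability proportional to $\lambda^m/m!$.

Fix $b$, its agent, and the state of all other copies. The states in which $b$ is free then correspond bijectively to the $N$ possible positions of $b$. We call this set of states a *fiber*. For each value of $\xi$, the update rotates every fiber and fixes all other states. Hence every update preserves the initial distribution.

**Lemma 2.** The initial distribution is well defined, has $\mathbb E[m]\le2nN$, and can be sampled in expected polynomial time up to total variation distance $O(nLe^{-k})$. With probability $1-O(nLe^{-k})$:

1. every agent has a copy on its runway;
2. every tower has at most $k$ members;
3. every interval of $4w$ consecutive positions contains at most $k$ copies.

Lemmas 2–4 are proved in Section 7.

### 4.3 Following a Copy

Track a copy that starts on its runway as an integer $x(t)$, its position after round $t$ without reduction modulo $N$. Its *lag* is $Ht-x(t)$. A step preserves the lag, a blocked update adds $H$, and a jump adds $\xi$.

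**Lemma 3.** Suppose each agent has a copy that starts on its runway and is beyond $\ell+H$ after round $T-1$. Then we can compute in polynomial time a repair in which each agent's delay is at most the lag of that copy after round $T-1$. Delays are added only at private vertices, and visits of different agents to one vertex are at least two steps apart.

Intuitively, an agent advances when its copy takes a step into new territory. A copy that has just stepped lies above any copy about to take a clashing step, and blocks it.

### 4.4 No Copy Is Blocked for Long

On a fiber, an update acts on functions $f:\mathbb Z_N\to\mathbb R$ by $(\mathsf Sf)(y)=\mathbb E f(y+H-\xi)$. For $Q\subseteq\mathbb Z_N$, define
$$\gamma_Q(y)=\frac{|Q\cap[y,y+4w)|}{w},\qquad \varphi_Q=\theta\,(\mathbf 1_Q-2\gamma_Q),\qquad \theta=\frac{H\delta}{16k^2\Delta}.$$
Thus $\varphi_Q$ compares being in $Q$ with the local density of $Q$. The next lemma is the reason for the jumps. In it, $e^{\varphi_Q}$ denotes pointwise multiplication.

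**Lemma 4.** If $|Q|\le2k\Delta$, then $e^{\varphi_Q}\mathsf S\,e^{\varphi_Q}$ has Euclidean operator norm at most $1$.

**Lemma 5.** With probability $1-O(nL^2e^{-k})$, every copy is blocked in $O(k^2R/H)$ of the first $T-1$ rounds.

*Proof.* Condition on $m$, so the initial state is uniform, and fix a copy $a$. Consider an update of a free copy $b\ne a$. Let $U$ be the tower of $a$ in the state with $b$ deleted. Let $Q$ be the set of positions on the cycle of $b$ that are adjacent to a member of $U$. Both sets are constant on the fiber.

If $b$ moves from $y$ to $y'$, call the update *marked* when $y\in Q$ or $y'\in Q$. Give it *score* $\varphi_Q(y)+\varphi_Q(y')$ if $|U|\le2k$. All other updates have score zero. Let $Z$ be the total score and $M$ the number of marked updates in the $T$ rounds.

*The score is small.* Multiply the transition probabilities of each update by the exponential of its score. The resulting matrix is block diagonal. Each block is a matrix from Lemma 4, the contraction $\mathsf S$, or an identity, so its norm is at most $1$. Now $\mathbb E e^Z$ is the inner product, under the uniform distribution, of the constant function $1$ with its image under the product of these matrices. Hence $\mathbb Ee^Z\le1$.

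It follows that $Z\le k$ for all copies $a$, except with probability $\mathbb E[m]e^{-k}$. By stationarity, we may also assume that parts 2 and 3 of Lemma 2 hold at all $T+1$ round boundaries.

*Blocking produces marks.* Suppose $a$ is not free at some instant. Choose an upward chain from $a$ to a free copy $b$. This chain stays in place until $b$ moves. If $b$ is still free at its next update, that update is marked. Otherwise another copy has moved above $b$ in the meantime, and that update is marked. Either way, one of the next $m$ updates is marked.

Thus $a$ is blocked at most $M$ times in the first $T-1$ rounds. Let $U_t$ be its tower after round $t$. The same observation shows that $|U_t|>1$ for at most $M+1$ values of $t$, so
$$\sum_{t=0}^T|U_t|\le T+1+k(M+1).\tag{2}$$

*The density terms are small.* Consider a member of the tower of $a$ at an instant during round $t$, and an upward chain from $a$ to it. If this member has already moved in the round, the chain stays in place until the round ends. If it has not, then no member of the chain has moved in the round. So it belongs, at its current position, to $U_t$ or to $U_{t-1}$.

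In particular, $|U|\le2k$ always holds. Moreover, all sets $Q$ used in round $t$ lie in one set of at most $(|U_{t-1}|+|U_t|)\Delta$ positions. The positions $y$ and $y'$ of an updated copy are its positions at the start and end of the round. By part 3 of Lemma 2,
$$\sum_{\text{round }t}\big(\gamma_Q(y)+\gamma_Q(y')\big)\le\frac{2k\Delta}{w}\big(|U_{t-1}|+|U_t|\big).$$

Summing over $t$ and using (2), we obtain
$$\frac k\theta\ \ge\ \frac Z\theta\ \ge\ M-\frac{8k\Delta}{w}\big(T+1+k(M+1)\big).$$
By (1), $8k^2\Delta/w\le1/2$. Therefore $M\le2k/\theta+16k\Delta(T+1)/w+1$. Finally, $Hk/\theta=16k^2R$ and $H\Delta(T+1)/w\le4R$, so $HM=O(k^2R)$. ∎

*Proof of Theorem 2.* Choose for each agent a copy on its runway. Its initial lag is at most $3H+kw=O(kR)$. By Lemma 5, blocking adds $O(k^2R)$.

Let $X$ be the sum of the $T$ values of $\xi$ drawn for a copy. They are independent and less than $2w$, and
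$$\mathbb EX\le8\delta H(J+1)T=O(k^2R).$$
Since $e^s\le1+2s$ on $[0,1]$, we have $\mathbb Ee^{X/2w}\le e^{\mathbb EX/w}$. Hence $X\le2\mathbb EX+2wk$ except with probability $e^{-k}$. A union bound covers all copies.

With probability $1-O(nL^2e^{-k})\ge1/2$, every chosen copy therefore has lag $O(k^2R)$. By (1), this is at most $L$ when $c$ is large. After round $T-1$, each chosen copy is then at position at least $2L-H>\ell+H$.

Lemma 3 gives a repair with delays $O(k^2R)=O(k^2\sqrt{h\mu\ell}+k^4h\mu)$. The simulation takes expected polynomial time. Its output can be checked, and we repeat on failure. ∎

## 5 Consequences for Packet Routing

In store-and-forward routing, $n$ packets follow given paths in a directed multigraph, and no path repeats an edge. Each edge carries one packet per step, and packets may wait at nodes. Each edge lies on at most $C\ge2$ paths, and each path has at most $D$ edges.

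**Theorem 3.**

1. Every instance has a schedule of length $D+O(\sqrt{CD}\log^2(nD)+C\log^4(nD))$, computable in expected polynomial time.
2. For all $C\ge2$ and $D\ge1$, some instance with $O(C+D)$ packets requires $D+\Omega(C+\sqrt{CD})$ steps.
3. For every even $C$, some instance with $D=4C-1$ requires $6C-2=(6/5-o(1))(C+D)$ steps.

*Proof.* (1) Make each edge a vertex. Give each packet fresh private vertices before, between and after its edges. This is a $(1,C,2D)$-plan. Apply Theorem 2, and let a packet that arrives at an edge's vertex at time $\tau$ cross that edge in step $\lceil\tau/2\rceil$. Successive arrivals of one packet are at least two apart, as are arrivals of different packets at one edge. So the schedule is valid and has the stated length.

(2) Sending $C$ packets along one path takes $D+C-1$ steps, which suffices if $D<2C$. Otherwise let $u=\lfloor C/2\rfloor$ and $q=\lfloor\sqrt{D/(4u)}\rfloor\ge1$. Use the repeated tournament of Theorem 1, with each stage a bundle of parallel edges and each bottleneck one of these edges. Pad the paths to length $D$. The proof of Lemma 1 applies with $\sigma=1$ and forces $D+2qu-1$ steps.

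(3) Take four teams of $C/2$ packets. Let the stages cycle through the three ways of pairing the teams, again using parallel edges. Every two packets share an edge within any three consecutive stages. Apply Lemma 1 with $n=2C$ and $I_t=\{2t+1,2t+2,2t+3\}$. This uses $D=4C-1$ stages and forces $D+2C-1$ steps. ∎

Thus the optimal makespan is at most $(1+o(1))D$ whenever $C=o(D/\log^4(nD))$. Subdividing every edge in part 3 gives a simple graph, with ratio $10/9-o(1)$.

## 6 Conclusion

For plans with private endpoints, we determined up to logarithmic factors the delay that can be guaranteed to every agent. The guarantee concerns worst-case plans and is not an approximation ratio for ACID. The algorithm is centralized, and we have not optimized its constants or evaluated it experimentally. It remains open whether the logarithmic factors can be removed, and whether the dependence on $h$ improves when no edge is used in both directions.

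## 7 Technical Appendix

### 7.1 Proof of Lemma 2

A *pyramid* of size $s$ is a state on labels $1,\dots,s$ in which the tower of copy $1$ contains every copy. Give it weight $\lambda^s/s!$.

*Counting pyramids.* The *depth* of a copy is the length of the longest upward chain to it from copy $1$. The *parent* of any other copy is the least-labelled adjacent copy whose depth is one less. This defines a spanning tree. The tree and the positions determine the pyramid, because the deeper of two adjacent copies is above the other.

By Cayley's formula, at most $s^{s-2}\Delta^{s-1}$ pyramids have a specified copy at a specified position $z$. By (1), $\lambda\Delta\le e^{-3}$. Hence
$$\sum_{|p|=s}\mathrm{weight}(p)\cdot\#\{\text{copies of }p\text{ at }z\}\le\lambda\frac{s^{s-1}}{s!}(\lambda\Delta)^{s-1}\le\lambda e^{-2(s-1)}.\tag{3}$$

*Decomposing states.* Repeatedly remove the tower of the least remaining label. This partitions a state into pyramids, up to order-preserving relabelling. Conversely, a partition of the labels, with a pyramid on each part, determines a unique state: between parts, the part with the smaller least label goes above.

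By the exponential formula, the normalizing constant is $\exp(\sum_p\mathrm{weight}(p))$, which is finite by (3). The distribution can therefore be generated as follows. Take an independent Poisson number of instances of each pyramid $p$, with mean $\mathrm{weight}(p)$, and interleave their labels uniformly at random. Summing (3) gives $\mathbb E[m]\le2nN$.

*Part 1.* Isolated positions occur only in pyramids of size one. So the number of copies on a runway is Poisson with mean $\lambda kw=k$, and it is zero with probability $e^{-k}$.

*Part 2.* A state with a distinguished copy whose tower has size $s$ is specified by the tower's labels, its bottom label, a pyramid on those labels with that bottom, and an arbitrary state on the remaining labels. So the expected number of such copies is $s\sum_{|p|=s}\mathrm{weight}(p)\le nN\lambda e^{-2(s-1)}$. Now sum over $s>k$.

*Part 3.* The number $Y$ of copies in a given interval is at most the total size of the pyramids that meet it. By (3) and the Poisson representation,
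$$\log\mathbb Ee^Y\le\sum_{s\ge1}4w\lambda e^{-2(s-1)}e^s<18.$$
Apply Markov's inequality and a union bound over the $nN$ intervals.

*Sampling.* Omit sizes above $k$, whose total weight is $O(nLe^{-k})$. For $s\le k$, a *code* consists of a labelled tree rooted at copy $1$, the position of that copy, and a number in $\{1,\dots,\Delta\}$ for each other copy. That number selects a neighbour of its parent's position.

There are $nNs^{s-2}\Delta^{s-1}$ codes. Draw a Poisson number of uniform codes, with mean $\lambda^s/s!$ times this count. Keep those that describe a pyramid together with its parent tree, which is easily checked. Each pyramid has exactly one such code, so this yields the required Poisson counts. The expected number of draws is $O(nN)$. ∎

### 7.2 Proof of Lemma 3

A step of a copy in round $t$ is *good* if that copy does not jump in round $t-1$ or $t+1$. A step from $x$ *crosses* an index $p$ if $x\le p<x+H$.

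*Good steps exist.* Fix an index $p$ and consider the first time the chosen copy passes $p+H$. Every earlier jump landed at or before $p-2H$, and the copy started before $p-H$. So, since its last jump or its start, it has stepped into $(p-H,p]$, then into $(p,p+H]$, and then beyond. The middle step is good and crosses $p$.

Let $t(p)$ be the round of the first good step crossing $p$. This is nondecreasing in $p$. Indeed, a good step crossing $p'>p$ either crosses $p$ as well or ends beyond $p+H$. In the second case, the preceding paragraph provides an earlier good step crossing $p$.

*The schedule.* Cut each path at its private indices into *legs*, each with at most $H$ steps. Suppose a leg starts at $p$, and the step in round $t=t(p)$ starts at $x$. The agent traverses this leg without waiting, reaching each index $j$ of it at time
$$H(t-1)+j-x.\tag{4}$$
Its lag on the leg equals the copy's lag after round $t-1$. These lags are nonnegative and nondecreasing, so they are realized by waiting at the private vertices between legs. The total delay is at most the copy's lag after round $T-1$.

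*Separation.* Suppose two agents visit one vertex at times differing by at most one. Let the visits have indices $j,j'$ and belong to good steps from $x,x'$ in rounds $t,t'$. Both $j-x$ and $j'-x'$ lie in $[1,2H-2]$. By (4), the positions $x,x'$ clash and $|t-t'|\le1$.

Call the two copies $a$ and $b$, and assume by symmetry that the step of $b$ from $x'$ occurs first. Consider the period from just after that step until the step of $a$ from $x$. In this period $b$ is updated at most once, in round $t'+1$, and $a$ is updated at most once, in round $t-1$. Since both steps are good, neither update is a jump.

Throughout the period, then, $a$ is in $\{x-H,x\}$ and $b$ is in $\{x'+H,x'+2H\}$. All these pairs of positions are adjacent in $\Gamma$. The step of $b$ places it above $a$, and any further step of $b$ does so again. Thus $a$ stays blocked and cannot take its step, a contradiction. ∎

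### 7.3 Proof of Lemma 4

Let $f_\xi(y)=f(y-\xi)$. Let $E_j$ be the average of $\|f-f_\xi\|^2$ over $\xi\in[w_j,2w_j)$, and define
$$\mathcal E(f)=\tfrac14\,\mathbb E\|f-f_\xi\|^2=\frac\delta4\sum_{j=0}^J2^{-j}E_j.$$

*A Hardy-type inequality.* Let $A_jf$ be the average of $f_\xi$ over $\xi\in[w_j,2w_j)$, and let $B_j=A_0A_1\cdots A_j$. By convexity, $\|f-A_jf\|^2\le E_j$.

The operator $B_j$ averages over shifts in $[0,4w_j)$, and each shift has probability at most $1/w_j$. As $4w\le N$, Jensen's inequality gives
$$(B_jv)(y)^2\le\frac{\|v\|^2}{w_j}\quad\text{for every }v,\qquad\quad\sum_{y\in Q}(B_Jf)(y)^2\le\sum_y\gamma_Q(y)f(y)^2.$$

Now write
$$f=B_Jf+(f-A_0f)+\sum_{j=1}^JB_{j-1}(f-A_jf).$$
By Cauchy–Schwarz,
$$\sum_{y\in Q}f(y)^2\le2\sum_y\gamma_Q(y)f(y)^2+2(J+1)\Big(E_0+|Q|\sum_{j=1}^J\frac{E_j}{w_{j-1}}\Big).$$
We have $|Q|/w_{j-1}\le(k\Delta/H)2^{-j}$ and $J+1\le k$. So the last term is at most $8k^2\Delta\,\mathcal E(f)/(H\delta)=\mathcal E(f)/(2\theta)$. Equivalently, $2\sum_y\varphi_Q(y)f(y)^2\le\mathcal E(f)$. Since $e^{-2s}\ge1-2s$, we conclude that
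$$\|f\|^2-\mathcal E(f)\le\|e^{-\varphi_Q}f\|^2.\tag{5}$$

*The operator bound.* The Fourier basis diagonalizes $\mathsf S$. Put $\psi(\omega)=\frac12\mathbb E(1-\cos\omega\xi)$. Let $\xi'$ be an independent copy of $\xi$. Since $\Pr[\xi=0]\ge1/2$,
$$|\mathbb Ee^{-i\omega\xi}|^2=1-\mathbb E\big(1-\cos\omega(\xi-\xi')\big)\le1-2\psi(\omega).$$
So the eigenvalue at frequency $\omega$ has modulus at most $1-\psi(\omega)$.

For the unitary Fourier transform, $\mathcal E(f)=\sum_\omega\psi(\omega)|\hat f(\omega)|^2$. By Cauchy–Schwarz and (5), any real $f,f'$ satisfy
$$|\langle f',\mathsf Sf\rangle|\le\big(\|f'\|^2-\mathcal E(f')\big)^{1/2}\big(\|f\|^2-\mathcal E(f)\big)^{1/2}\le\|e^{-\varphi_Q}f'\|\,\|e^{-\varphi_Q}f\|.$$
Substituting $f=e^{\varphi_Q}v$ and $f'=e^{\varphi_Q}v'$ proves the lemma. ∎
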